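# Sharp Step Complexity of Preconditioned Gradient Descent for Nonparametric Regression in Interpolation Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many full-batch gradient steps are needed to reach the minimax rate $n^{-2\alpha s/(2\alpha s+1)}$ over the interpolation space $[\mathcal H_K]^s$, $s\ge1$, when a preconditioner may be built from $N$ auxiliary points. The answer has a phase transition at $N_c=n^{2\alpha/(2\alpha s+1)}$. For $N\ge N_c$, the optimal number of steps is
$$\log_{1+1/s}\Big(1+\frac{\log n}{\log(2+N/N_c)}\Big),$$
up to an additive constant if $s\le2$, and up to a further factor $\lceil s/2\rceil$ otherwise. It is therefore bounded when $N=N_c^{1+\varepsilon}$ and is $\Theta(\log\log n)$ when $N=N_c$. For $N<N_c$, it is $\min\{\sqrt{N_c/N},N_c^{1/(2\alpha+2)}\}$ up to a factor $O(\sqrt{\log n})$. The lower bounds hold over the standard class of bounded kernels, for i.i.d. data and all randomized algorithms. The upper bounds are attained by a multiscale Preconditioned Gradient Descent (PGD), which also trains an over-parameterized two-layer ReLU network.

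**Keywords:** Nonparametric Regression, Preconditioned Gradient Descent, Interpolation Space, Oracle Complexity, Minimax Optimal Rate

## 1. Introduction

Wide neural networks trained by gradient descent (GD) behave like kernel methods with the Neural Tangent Kernel (NTK) (Jacot et al., 2018). With early stopping, they reach minimax rates for nonparametric regression (Li et al., 2024). The number of steps is polynomial in the sample size $n$, and every step reads the whole training set.

Yang and Li (2026a) train a two-layer ReLU network by PGD, with a preconditioner computed from an auxiliary sample of $N$ unlabeled points. For targets in $[\mathcal H_K]^s$ with $s\ge3$, they obtain the minimax rate without logarithmic factors. When $s=3$, their theorem uses more than $n^3$ auxiliary points and more than $n^{3/4}$ steps. They note that GD already has the same risk exponent, and that their analysis does not establish a computational saving. This leaves open what an auxiliary sample can buy.

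We answer this question in terms of gradient steps. We allow any use of the auxiliary sample and any computation between steps, and we determine how the least number of steps depends on $N$. For $s=3$ and the network of Yang and Li, $n^{0.3}$ auxiliary points and a *bounded* number of gradient evaluations suffice. Our main technical result is a round-by-round lower bound. It shows that the number of steps must diverge as $N$ decreases to a critical size, and for $s\le2$ it identifies that number up to an additive constant.

Section 2 gives the setup and Section 3 summarizes the results. Section 4 describes the algorithm, Section 5 states the theorems, and Section 6 reduces them to five technical results. The appendix proves those results.

**Notations.** $\|\cdot\|$ is a Hilbert or operator norm, and $A+\tau$ means $A+\tau I$. The symbols $C$, $c$, $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $N$, the number of steps or the width. Throughout, $n$ is sufficiently large. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in $N$.

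## 2. Problem Setup

### 2.1 Two-Layer Neural Network

For $\mathbf x\in\mathbb S^{d-1}$, let
$$f(\mathbf W,\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{\mathbf w_r^\top\mathbf x,0\}.$$
Neurons are initialized in independent pairs. The two neurons of a pair share a weight $\mathbf w_r(0)\sim\mathcal N(0,I_d)$ and have opposite fixed signs $a_r=\pm1$, so $f(\mathbf W(0),\cdot)=0$. The tangent feature $\phi(\mathbf x)=\nabla_{\mathbf W}f(\mathbf W(0),\mathbf x)$ has norm at most one. The NTK is $K(\mathbf x,\mathbf x')=\mathbb E\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$.

### 2.2 Kernel and Target Function

We represent a bounded kernel by features $\phi\in\ell^2$. A *model* is a law of $(\phi,y)$, and $\Sigma=\mathbb E[\phi\otimes\phi]$ is its covariance. Fix $\alpha>1/2$, $s\ge1$ and $A_0,\mu_0,\sigma_0>0$. The class $\mathcal M$ consists of the models satisfying:

- $\|\phi\|\le1$ and $\lambda_j(\Sigma)\le A_0j^{-2\alpha}$ for all $j$;
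- $\mathbb E[y\mid\phi]=\langle\theta^*,\phi\rangle$, where $\theta^*=\Sigma^{(s-1)/2}g$ and $\|g\|\le\mu_0$;
- $\operatorname{Var}(y\mid\phi)\le\sigma_0^2$.

The second condition says that the target lies in the interpolation ball $[\mathcal H_K]^s(\mu_0)$. Our $s$ is the $s'$ of Yang and Li. The risk is $\mathrm{Risk}(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2$. Put
$$N_c=n^{2\alpha/(2\alpha s+1)},\qquad\lambda_*=1/N_c .$$
The minimax rate from $n$ observations is $\lambda_*^s$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018).

### 2.3 Gradient Methods with an Auxiliary Sample

The i.i.d. training data define the loss $\mathcal L(\theta)=\frac1{2n}\sum_i(\langle\theta,\phi_i\rangle-y_i)^2$. Its gradient is
$$\nabla\mathcal L(\theta)=\hat\Sigma\theta-\hat b,\qquad\hat\Sigma=\frac1n\sum_i\phi_i\otimes\phi_i,\qquad\hat b=\frac1n\sum_iy_i\phi_i.$$

An *$(N,T)$-method* is a randomized algorithm that receives $N$ further i.i.d. features, evaluates $\nabla\mathcal L$ at $T$ adaptively chosen points, and outputs $\hat\theta\in\ell^2$. Each evaluation is one *step*. There is no other restriction, so the method may use momentum, changing preconditioners or nonlinear updates.

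Fix $\delta\in(0,1/2)$. Let $T_B^*(n,N)$ be the least $T\ge1$ for which some $(N,T)$-method has $\mathrm{Risk}(\hat\theta)\le B\lambda_*^s$ with probability at least $1-\delta$ on every model in $\mathcal M$.

## 3. Summary of Main Results

**Table 1.** Resources used to reach the minimax rate, up to constant factors.

| Result | Sample size for the preconditioner | Gradient steps |
|---|---|---|
| Kernel GD (Blanchard and Mücke, 2018) | $0$ | $N_c$ |
| Accelerated GD (Pagliana and Rosasco, 2019) | $0$ | $N_c^{1/2}$ |
| FALKON, $s\le2$ (Rudi et al., 2017) | $N_c\log n$ | $\log n$ |
| PGD, $s\ge3$ (Yang and Li, 2026a) | $N_c^{4s}\log n$ | $N_c^s$ |
| **Theorem 5.1** | $N\le N_c^{\alpha/(\alpha+1)}$ | $N_c^{1/(2\alpha+2)}$, optimal |
| **Theorem 5.1** | $N_c^{\alpha/(\alpha+1)}<N<N_c$ | $\sqrt{N_c\log n/N}$, optimal up to $\sqrt{\log n}$ |
| **Theorem 5.1** | $N_c\le N\le N_c(\log n)^{O(1)}$ | $\log\log n$, optimal |
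| **Theorem 5.1** | $N_c^{1+\varepsilon}$, fixed $\varepsilon>0$ | $\log(2+1/\varepsilon)$, optimal |

All our rows hold for every $s\ge1$. Fewer than $N_c^{\alpha/(\alpha+1)}$ auxiliary points save at most a constant factor. At the sample size used by FALKON, the number of steps falls from $\log n$ to $\log\log n$, and it cannot fall further. The attention network of Yang and Li (2026b) lowers their auxiliary size to the cube of the number of steps, but that number remains polynomial.

## 4. Training by Multiscale Preconditioned Gradient Descent

The algorithm moves through decreasing scales $\tau\in[\lambda_*,1]$. It first evaluates $\hat b=-\nabla\mathcal L(0)$. After that, each product with $\hat\Sigma$ costs one step.

**One stage.** Let $k=\lceil s/2\rceil$. At scale $\tau$, put
$$R=R_\tau=\tau(\hat\Sigma+\tau)^{-1},\qquad S=I-R,\qquad\varphi=\sum_{i=k}^{2k-1}\binom{2k-1}{i}S^iR^{2k-1-i}.$$
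As polynomials, $\varphi$ is divisible by $S^k$ and $I-\varphi$ is divisible by $R^k$. Hence, for $0\le j<k$ and $0\le i\le k$,
$$\pi_{ji}(R)=\begin{cases}\varphi R^{j-i}S^{i-j-1},&i\le j,\\-(I-\varphi)R^{j-i}S^{i-j-1},&i>j\end{cases}$$
is a polynomial in $R$ of degree at most $2k-2$.

The state is a tuple $h=(h_0,\dots,h_{k-1})$, with the conventions $h_{-1}=\hat b$ and $h_k=0$. A stage replaces it by
$$h_j^+=h_j+\tau^{-j}\sum_{i=0}^k\pi_{ji}(R)\rho_i,\qquad\rho_i=\tau^i(\hat\Sigma+\tau)^{-1}(h_{i-1}-\hat\Sigma h_i).\tag{1}$$
Forming the residuals takes $k$ steps. The vectors $R^l\rho_i$, $0\le l\le2k-2$, are then computed successively, with $(\hat\Sigma+\tau)^{-1}$ replaced by an approximate solver. This takes at most $4k^2$ solver calls.

For $s\le2$, (1) is a PGD step with weight decay:
$$h_0^+=h_0-(\hat\Sigma+\tau)^{-1}(\nabla\mathcal L(h_0)+\tau h_0).$$

**The streaming preconditioner.** Given $v$, the solver $\mathcal S_{\tau,M}$ takes $M$ unused auxiliary features $\phi'_t$. It sets $t_0=\lceil16/\tau\rceil$ and $w_{t_0}=0$, and iterates
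$$w_{t+1}=w_t-\frac4{\tau t}\big(\langle\phi'_t,w_t\rangle\phi'_t+\tau w_t-v\big).$$
It returns the average of $w_{t_0},\dots,w_{t_0+M-1}$ with weights proportional to $t-1$. This map is linear in $v$ and uses no gradient step.

**Algorithm 1 (Multiscale PGD).** Let $\kappa$ be a large constant depending on $s$. Discard auxiliary points so that $N\le n/\log n$, and start from $h=0$.

1. *Phase I.* Define
$$\tau_0=2^s\kappa(\lambda_*+2/N),\qquad v_j=2^{-j}N\tau_j/\kappa,\qquad\tau_{j+1}=\tau_jv_j^{1/s}.$$
Let $J$ be the first index with $\tau_J\ge1$, with $J=0$ if $N=0$. Run stages at $\tau_{J-1},\dots,\tau_0$. At scale $\tau_j$, use $\mathcal S_{\tau_j,M_j}$ with $M_j=\lfloor2^{-j}N/(8k^2)\rfloor$.
2. *Phase II, only if $N<N_c$.* Starting from $\tau=\min\{1,\tau_0\}$, repeatedly replace $\tau$ by $\max\{\tau/2,\lambda_*\}$ and run a stage, until $\tau=\lambda_*$. The solver is conjugate gradients (CG), run to a small constant relative error. Its preconditioner is either $I$ or
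$$\mathbf M=(\tilde\Sigma+\bar\tau)^{-1},\qquad\bar\tau=\min\{1,\kappa\log n/N\},$$
where $\tilde\Sigma$ is the empirical covariance of the auxiliary sample. Use whichever has the smaller iteration bound in Section 6.2.
3. Return $\hat\theta=h_0$.

## 5. Main Results

### 5.1 The Optimal Number of Steps

Define
$$\ell(n,N)=\log_{1+1/s}\Big(1+\frac{\log n}{\log(2+N/N_c)}\Big),\qquad\Psi(N)=\min\Big\{\sqrt{N_c/N},\,N_c^{1/(2\alpha+2)}\Big\}.$$

**Theorem 5.1.** There is $B_0$ such that for every $B\ge B_0$ there are $C,c>0$ with the following property. For all large $n$ and all $N\ge0$,
$$T_B^*(n,N)\ge\max\{\ell(n,N)-C,\ c\,\Psi(N)\},\tag{2}$$
$$T_B^*(n,N)\le\lceil s/2\rceil\,\ell(n,N)+C+C\,\Psi(N/\log n)\,\mathbf 1\{N<N_c\}.\tag{3}$$
Algorithm 1 attains (3).

The proof of (2) also applies if each step returns the loss value, and if the auxiliary sample is labeled or is a fixed subset of the training set.

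### 5.2 Nonparametric Regression by the Two-Layer Network

**Theorem 5.2.** Let the covariates have any law $P$ on $\mathbb S^{d-1}$ under which the NTK eigenvalues satisfy $\lambda_j\le A_0j^{-2\alpha}$. Let the regression function $f^*$ lie in $[\mathcal H_K]^s(\mu_0)$ with $s\ge1$, let the conditional noise variance be at most $\sigma_0^2$, and let $m\ge n^3$.

Then Algorithm 1 can be run using $N$ unlabeled points and gradients of the network's own squared training loss. The number of gradient evaluations is at most the right side of (3). With probability at least $1-\delta$,
$$\mathbb E_P\big[(f(\mathbf W(0)+\hat\theta,\cdot)-f^*)^2\big]\lesssim n^{-\frac{2\alpha s}{2\alpha s+1}}.$$

### 5.3 Significance and Scope

In the setting of Yang and Li (2026a), $2\alpha=d/(d-1)$ and $d\ge5$. For $s=3$ this gives $N_c=n^{d/(4d-1)}\le n^{5/19}$. So $N=n^{0.3}$ and $O(1)$ steps suffice. The algorithm does not need the Mercer expansion of $K$ under $P$.

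For $s\le2$ and $N\ge N_c$, Theorem 5.1 gives $T_B^*=\ell(n,N)+O(1)$. For example, for an RKHS target ($s=1$) and $N=\lceil N_c\rceil$, the answer is $\log_2\log n+O(1)$.

The lower bound is a worst case over $\mathcal M$. It is not a lower bound for one fixed kernel, whose geometry may supply a preconditioner for free. We count gradient evaluations in exact arithmetic and do not charge for other computation.

## 6. Roadmap of Proofs

### 6.1 Basic Definitions

Let $\|v\|_\tau=\|(\hat\Sigma+\tau)^{1/2}v\|$ and $\zeta=\hat b-\hat\Sigma\theta^*$. The ideal state at scale $\tau$, and the distance to it, are
$$h_j^\tau=\varphi\hat\Sigma^{-j-1}\hat b,\qquad\mathcal E_\tau(h)=\max_{0\le j<k}\tau^j\|h_j-h_j^\tau\|_\tau .$$
The negative powers of $\hat\Sigma$ cancel against the factor $S^k$ in $\varphi$.

An *$\varepsilon$-solver at scale $\tau$* is a map $\mathcal S$ such that, conditionally on everything before the call,
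$$\mathbb E\|\mathcal S(v)-(\hat\Sigma+\tau)^{-1}v\|_\tau^2\le\varepsilon^2\|(\hat\Sigma+\tau)^{-1}v\|_\tau^2 .$$

### 6.2 Detailed Roadmap and Key Technical Results

The first lemma contains all that we need about the training sample.

**Lemma 6.1.** There are an absolute constant $C_1$ and a constant $\Gamma$ such that, with probability at least $1-\delta/3$, for all $\tau\in[\lambda_*,1]$,
$$\|(\Sigma+\tau)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\tau)^{-1/2}\|\le C_1\sqrt{\log n/(n\tau)}\le\tfrac12,\tag{4}$$
$$\|R_\tau^k\theta^*\|_\tau+\|(\hat\Sigma+\lambda_*)^{-1/2}\zeta\|\le\Gamma\tau^{s/2}.\tag{5}$$

The next two lemmas are conditional on a training sample satisfying (4) and (5).

**Lemma 6.2.** If $\tau\in[\lambda_*,1]$ and $1/\tau\le M\le n/\log n$, then $\mathcal S_{\tau,M}$ is a $C_2(M\tau)^{-1/2}$-solver, where $C_2$ is absolute.

**Lemma 6.3.** Let $\lambda_*\le\tau'\le\tau\le1$ and $\varepsilon\le1$. A stage at scale $\tau'$ with an $\varepsilon$-solver satisfies
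$$\big(\mathbb E[\mathcal E_{\tau'}(h^+)^2\mid h]\big)^{1/2}\le C_k\,\varepsilon\,\big(\Gamma\tau^{s/2}+\mathcal E_\tau(h)\big),$$
where $C_k$ depends only on $k$.

The two terms in (2) come from different hard instances.

**Theorem 6.4.** There is $c>0$ with the following property. If $\tau\in(0,1]$ and
$$1\le T\le c\min\{(N\tau)^{-1/2},\tau^{-1/(2\alpha+2)}\},$$
then every $(N,T)$-method has risk at least $c\tau^s$ with probability above $1/2$ on some model in $\mathcal M$.

**Theorem 6.5.** There is $c>0$ such that for every $C'\ge1$ there is $C$ with the following property. If $n$ is large and $1\le T\le\ell(n,N)-C$, then every $(N,T)$-method has risk at least $c(C'\lambda_*)^s$ with probability above $1/2$ on some model in $\mathcal M$.

**Proof of Theorem 5.1.** For (2), apply Theorem 6.5, and Theorem 6.4 with $\tau=C'\lambda_*$, choosing $C'$ so that $cC'^s>B$.

For (3), condition on (4) and (5). Consider a stage that passes from scale $\tau$ to $\tau'$ with
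$$C_k\varepsilon(\tau/\tau')^{s/2}\le\tfrac12.\tag{6}$$
By Lemma 6.3, if the root mean square of $\mathcal E_\tau(h)/\tau^{s/2}$ is $a$ before the stage, it is at most $(\Gamma+a)/2$ afterwards. Initially, $\mathcal E_1(0)\lesssim\|\hat b\|\lesssim1$. So this quantity stays bounded as long as (6) holds.

*Phase I.* The solver calls use at most $\sum_j4k^2M_j\le N$ points. We have $M_j\tau_j\gtrsim\kappa v_j$ and $(\tau_{j+1}/\tau_j)^s=v_j$. Lemma 6.2 therefore gives (6) when $\kappa$ is large.

The recursion $v_{j+1}=v_j^{1+1/s}/2$ has the solution
$$2^{-s}v_j=(2+N\lambda_*)^{(1+1/s)^j}.$$
Since $v_j\le n$ for $j<J$, we get $J\le\ell(n,N)+1$. Capping $N$ at $n/\log n$ changes $\ell$ by $O(1)$, because $n\lambda_*$ is a positive power of $n$. Phase I thus takes at most $k\,\ell(n,N)+C$ steps. By Markov's inequality, it ends with $\mathcal E_\tau(h)\lesssim\tau^{s/2}$ at $\tau=\min\{1,\tau_0\}$, except with probability $\delta/3$.

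*Phase II.* Here $\tau/\tau'\le2$, so a constant tolerance gives (6). We bound the cost of a solver call for each preconditioner.

With $\mathbf M$, Fact A.1 and (4) show that w.h.p. $\tilde\Sigma+\bar\tau$ and $\hat\Sigma+\bar\tau$ are within constant factors of each other. All scales in this phase satisfy $\tau\lesssim\bar\tau$. The preconditioned condition number is therefore $O(\bar\tau/\tau)$, and a call costs $O(\sqrt{\bar\tau/\tau})$ steps by Fact A.3.

With $I$, (4) places all but $j$ eigenvalues of $\hat\Sigma+\tau$ in $[\tau,C(j^{-2\alpha}+\tau)]$. Taking $j=\lceil\tau^{-1/(2\alpha+2)}\rceil$ in Fact A.3 gives $O(\tau^{-1/(2\alpha+2)})$ steps.

Both costs sum geometrically, and the smaller total is $O(\Psi(N/\log n))$. On the stated events the CG guarantees are deterministic, so reusing the auxiliary sample is harmless.

*Risk.* The last scale satisfies $\tau\asymp\lambda_*$. Since
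$$h_0^\tau-\theta^*=-(I-\varphi)\theta^*+\varphi S^{-1}(\hat\Sigma+\tau)^{-1}\zeta,$$
(5) gives $\|h_0^\tau-\theta^*\|_\tau\lesssim\tau^{s/2}$. Hence
$$\|\hat\theta-\theta^*\|_\tau\lesssim\lambda_*^{s/2},\tag{7}$$
and (4) turns this into $\mathrm{Risk}(\hat\theta)\le B_0\lambda_*^s$. ∎

### 6.3 Difference from Existing Optimization Theory

Preconditioning by a subsample is studied by Shamir et al. (2014), Pilanci and Wainwright (2016) and Hendrikx et al. (2020). The condition number used in Phase II is the one in the last of these works. The exponent $1/(2\alpha+2)$ is the known CG exponent for power-law spectra (Velikanov and Yarotsky, 2024).

The closest lower bounds are those of Arjevani and Shamir (2015) for similar local objectives and of Lee et al. (2017) for randomly partitioned finite sums. The latter already has the square-root form of $\Psi$. Both concern optimization error and restrict how iterates are formed. Wan and Fang (2026) bound the rank of a fixed preconditioner within a class of one-pass momentum methods. Braverman et al. (2020) treat all randomized algorithms, without an auxiliary sample, and Theorem 6.4 adapts their Schur-complement argument. We know of no earlier result identifying the term $\ell(n,N)$.

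### 6.4 Proof Strategy and Insights

At scale $\tau$, the auxiliary sample determines $\Sigma+\tau$ to squared relative error about $1/(N\tau)$. One gradient step can therefore reduce a risk $\tau_{\rm old}^s$ to $\tau^s$ when $(\tau_{\rm old}/\tau)^s\approx N\tau$. This relation produces the base $1+1/s$.

For the upper bound, warm-starting ridge regression is not enough when $s>2$, because ridge regression saturates. We track the $k$ filtered vectors $h_j^\tau$ together. Identity (1) then expresses every correction through small residuals. Decreasing regularization also appears in Marteau-Ferey et al. (2019), and stochastic inner solves in Johnson and Zhang (2013). Doubly exponential grids are familiar from batched bandits (Perchet et al., 2016).

For the lower bound, we couple adjacent spectral blocks by Gaussian matrices $G_t$, each slightly too weak to be estimated from the auxiliary sample. The last block of $\theta^*$ is then nearly proportional to $G_L\cdots G_1u_0$, and a gradient step advances this product by only one factor. This is a Gaussian analogue of pointer chasing (Nisan and Wigderson, 1993).

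## 7. Conclusion

The number of gradient steps needed for minimax regression is polynomial when $N$ is polynomially below $N_c$, doubly logarithmic at $N_c$, and bounded when $N$ is polynomially above $N_c$. Two gaps remain: the factor $\sqrt{\log n}$ in the intermediate range, and the leading constant when $s>2$.

## Appendix A. Mathematical Tools

**Fact A.1** (operator Bernstein inequality; Minsker, 2017). Let $\Sigma_M$ be the empirical covariance of $M$ i.i.d. features in the unit ball. For $\tau,t\in(0,1]$ and absolute constants $C,c$,
$$\Pr\big[\|(\Sigma+\tau)^{-1/2}(\Sigma_M-\Sigma)(\Sigma+\tau)^{-1/2}\|>t\big]\le C\tau^{-1}e^{-cM\tau t^2}.$$

**Fact A.2** (see Bhatia, 1997). For positive operators and $0<p\le1$, we have $\|A^pB^p\|\le\|AB\|^p$ and $\|A^p-B^p\|\le\|A-B\|^p$. For positive contractions and $p\ge1$, we have $\|A^p-B^p\|_{\rm HS}\le p\|A-B\|_{\rm HS}$.

**Fact A.3** (Axelsson and Lindskog, 1986). Suppose the spectrum of the preconditioned operator lies in $[a,a\omega]$, apart from at most $j$ larger eigenvalues. After $j+p$ iterations from zero, CG has relative energy-norm error at most $2e^{-2p/\sqrt\omega}$.

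**Fact A.4** (Davidson and Szarek, 2001; Sankar et al., 2006). Let $X$ be a $D\times D'$ standard Gaussian matrix with $D\ge D'$. With probability at least $1-2e^{-t^2/2}$, its singular values are within $\sqrt{D'}+t$ of $\sqrt D$. If $D=D'$, then $\Pr[\sigma_{\min}(X)\le t/\sqrt D]\le2.35t$.

**Fact A.5** (Gaussian conditioning; Bayati and Montanari, 2011). Let $Z$ have i.i.d. centered Gaussian entries. Suppose it is queried adaptively through *right* products $Zv$ and *left* products $Z^\top w$. Let $Q$ and $Q'$ project onto the spans of the right and left queries. Given the answers, $(I-Q')Z(I-Q)$ is distributed as the same compression of an independent copy of $Z$, and the rest of $Z$ is determined.

## Appendix B. Detailed Proofs

### B.1 Proofs for the Upper Bound

**Proof of Lemma 6.1.** The argument is standard for spectral algorithms (cf. Blanchard and Mücke, 2018). The left side of (4) decreases in $\tau$. So (4) follows from Fact A.1 and a union bound over dyadic $\tau$.

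The eigenvalue bound gives $\mathcal N:=\operatorname{tr}\Sigma(\Sigma+\lambda_*)^{-1}\lesssim\lambda_*^{-1/(2\alpha)}=n\lambda_*^s$. By independence,
$$\mathbb E\|(\Sigma+\lambda_*)^{-1/2}\zeta\|^2\le\frac{\sigma_0^2\mathcal N}n,\qquad\mathbb E\|(\Sigma+\lambda_*)^{-1/2}(\Sigma-\hat\Sigma)\|_{\rm HS}^2\le\frac{\mathcal N}n .$$
Markov's inequality and (4) give, with the required probability,
$$\|(\hat\Sigma+\lambda_*)^{-1/2}\zeta\|+\|(\hat\Sigma+\lambda_*)^{-1/2}(\Sigma-\hat\Sigma)\|\lesssim\lambda_*^{s/2}.\tag{8}$$

As $s\ge1$, (8) implies $\|(\hat\Sigma+\tau)^{-1}\Sigma\|\lesssim1$. Write $r=(s-1)/2=l+r'$ with $l$ an integer and $r'\in[0,1)$. Fact A.2 gives $\|(\hat\Sigma+\tau)^{-r'}\Sigma^{r'}\|\lesssim1$. Now apply $(\hat\Sigma+\tau)^{1/2}R_\tau^k$ to
$$\Sigma^r=\hat\Sigma^l\Sigma^{r'}+\sum_{i<l}\hat\Sigma^i(\Sigma-\hat\Sigma)\Sigma^{r-1-i}.$$
The first term contributes $O(\|(\hat\Sigma+\tau)^{s/2}R_\tau^k\|)=O(\tau^{s/2})$, because $k\ge s/2$. By (8), each other term contributes $O(\tau\lambda_*^{s/2})$. This proves (5). ∎

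**Proof of Lemma 6.2.** We use the averaging scheme of Lacoste-Julien et al. (2012). Let
$$w^*=(\Sigma+\tau)^{-1}v,\qquad W=\langle w^*,(\Sigma+\tau)w^*\rangle,\qquad e_t=w_t-w^*.$$
Put $a_t=\mathbb E\|e_t\|^2$ and $b_t=\mathbb E\langle e_t,(\Sigma+\tau)e_t\rangle$, so that $b_t\ge\tau a_t$.

The update direction is $(\phi'_t\otimes\phi'_t+\tau)e_t+(\phi'_t\otimes\phi'_t-\Sigma)w^*$. Its conditional mean is $(\Sigma+\tau)e_t$, and its second moment is at most $4b_t+2W$. Since $\eta_t=4/(\tau t)\le1/4$,
$$a_{t+1}\le a_t-\eta_tb_t+2\eta_t^2W\le\Big(1-\frac2t\Big)a_t-\frac{2b_t}{\tau t}+\frac{32W}{\tau^2t^2}.$$
Multiply by $t(t-1)$ and sum over $t$. Using $a_{t_0}\le W/\tau$ and $\sum(t-1)\ge M^2/2$, we obtain
$$\frac{\sum(t-1)b_t}{\sum(t-1)}\le\Big(\frac{t_0^2}{M^2}+\frac{32}{M\tau}\Big)W\lesssim\frac W{M\tau}.$$
By convexity, the same bound holds for the returned average.

By (4), replacing $\Sigma$ with $\hat\Sigma$ changes the norm by a constant factor. It changes the solution by a relative error $O(\sqrt{\log n/(n\tau)})$, which is $O((M\tau)^{-1/2})$. ∎

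**Proof of Lemma 6.3.** Put $r_i=h_{i-1}-\hat\Sigma h_i$. Telescoping gives
$$\sum_{i\le j}\hat\Sigma^ir_i=\hat b-\hat\Sigma^{j+1}h_j,\qquad\sum_{i>j}\hat\Sigma^{i-j-1}r_i=h_j .$$
The $i$-th correction in (1) equals $\varphi\hat\Sigma^{-j-1}\hat\Sigma^ir_i$ for $i\le j$, and $-(I-\varphi)\hat\Sigma^{i-j-1}r_i$ for $i>j$. With exact solves, a stage at scale $\tau'$ therefore returns
$$h_j+(h_j^{\tau'}-\varphi h_j)-(I-\varphi)h_j=h_j^{\tau'}.$$

The operator $R_{\tau'}$ is a contraction for $\|\cdot\|_{\tau'}$. By induction and Minkowski's inequality, the computed $R_{\tau'}^l\rho_i$ has root mean square error at most $((1+\varepsilon)^{l+1}-1)\|\rho_i\|_{\tau'}$. So the root mean square of $\mathcal E_{\tau'}(h^+)$ is $O_k(\varepsilon)\max_i\|\rho_i\|_{\tau'}$, where
$$\|\rho_i\|_{\tau'}=\tau'^{\,i}\|(\hat\Sigma+\tau')^{-1/2}r_i\|.$$

To bound this, write $h=h^\tau+e$, with $e_{-1}=e_k=0$. The contribution of $e$ is at most
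$$\tau'^{\,i-1}\|e_{i-1}\|_{\tau'}+\tau'^{\,i}\|e_i\|_{\tau'}\le2\mathcal E_\tau(h).$$
For the state $h^\tau$, we have $r_i=0$ when $0<i<k$. The two remaining residuals are $r_0=(I-\varphi)\hat b$ and $r_k=\varphi\hat\Sigma^{-k}\hat b$, with $\varphi$ taken at scale $\tau$. Both $r_0$ and $\tau^kr_k$ are fixed polynomials in $R_\tau$ applied to $R_\tau^k\hat b$. Finally, $\hat b=\hat\Sigma\theta^*+\zeta$ and (5) give
$$\|(\hat\Sigma+\tau')^{-1/2}R_\tau^k\hat b\|\le\Gamma\tau^{s/2}.\qquad∎$$

### B.2 Proof of Theorem 6.4

In both lower bounds we draw a random model. We show that, with probability above $1/2$, it belongs to $\mathcal M$ and the method has large risk. Averaging then yields a fixed hard model. The method may be defined arbitrarily on models outside $\mathcal M$.

**Lemma B.1.** Let $Z$ be a $(D-1)\times D$ standard Gaussian matrix, and let $\nu$ be a unit vector in its kernel. If a unit vector $\hat v$ is computed from $p\le D/2$ adaptive left or right products, then
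$$\mathbb E\langle\hat v,\nu\rangle^2\le\frac{p+1}{D-p}.$$

*Proof.* We maintain subspaces $E_j$ and $F_j$ of dimensions $D-j$ and $D-1-j$, with three properties:

- all of $Z$ has been revealed except its compression $Z_j:E_j\to F_j$;
- $Z_j$ is conditionally standard Gaussian;
- $P_{E_j}\nu\in\ker Z_j$.

By the first property, any query can be answered by one query to $Z_j$ with a unit vector.

After a right query $v\in E_j$, give the left query $Z_jv$ for free. Set $E_{j+1}=E_j\cap v^\perp$ and $F_{j+1}=F_j\cap(Z_jv)^\perp$. Then
$$Z_{j+1}P_{E_{j+1}}\nu=-\langle\nu,v\rangle P_{F_{j+1}}Z_jv=0.$$
The kernel of $Z_j$ is a uniformly random line in $E_j$. So the decrease $\langle\nu,v\rangle^2$ in $\|P_{E_j}\nu\|^2$ has expectation at most $1/(D-j)$.

After a left query $w\in F_j$, give the right query $Z_j^\top w$ for free. Set $F_{j+1}=F_j\cap w^\perp$ and $E_{j+1}=E_j\cap(Z_j^\top w)^\perp$. Since $P_{E_j}\nu\perp Z_j^\top w$, the projection of $\nu$ is unchanged.

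In both cases Fact A.5 preserves the first two properties. Treat $\hat v$ as a final right query. Then $\hat v\perp E_{p+1}$, so $\langle\hat v,\nu\rangle^2\le1-\|P_{E_{p+1}}\nu\|^2$. Summing the expected decreases proves the lemma. ∎

**The model.** Put $D=1000T$ and $q=\tau D^2$. For small $c$, the hypothesis gives $qN\le10^{-4}$ and $qD^{2\alpha}\le\min\{1,A_0\}$.

Let $X$ be a $D\times D$ standard Gaussian matrix with rows $X_0,\dots,X_{D-1}$. Let $Z$ consist of all rows but $X_0$, with unit kernel vector $\nu$. The feature equals $X_i/(3\sqrt D)$ with probability $q$ for each $i$, and equals zero otherwise. Set
$$\theta^*=\frac{a\,\nu}{\langle X_0,\nu\rangle},\qquad a=c_0\tau^{(s-1)/2},$$
and add independent $\mathcal N(0,\sigma_0^2)$ noise. The mean label is $a/(3\sqrt D)$ at $X_0$ and zero elsewhere, so the labels do not depend on $X$.

By Fact A.4, with probability at least $0.95$,
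$$\|X\|\le3\sqrt D,\qquad\sigma_{\min}(X)\ge0.01/\sqrt D,\qquad0.01\le|\langle X_0,\nu\rangle|\le3 .$$
On this event, $10^{-5}\tau I\preceq\Sigma\preceq qI$ on $\mathbb R^D$, and $\|\theta^*\|\asymp a$. The model then lies in $\mathcal M$ if $c_0$ is small.

**The reduction.** Give a simulator $X_0$, all sampled row indices and all noise values. Each gradient costs it one right and one left product with $Z$. Each nonzero auxiliary feature costs at most one left product. With probability at least $0.99$ there are at most $D/100$ such features, so at most $D/50$ products are used in total.

Project $\hat\theta$ onto $\mathbb R^D$, which does not change its risk. By Lemma B.1 and Markov's inequality, its squared cosine with $\nu$ is at most $1/2$, outside a further event of probability $0.05$. Hence, with probability above $0.8$, the model is in $\mathcal M$ and
$$\mathrm{Risk}(\hat\theta)\ge10^{-5}\tau\|\theta^*\|^2/2\gtrsim\tau^s.\qquad∎$$

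### B.3 Proof of Theorem 6.5

**Step 1: Scales.** The symbols $\kappa,v_t,\tau_t$ are defined afresh in this proof. Let $\tau=C'\lambda_*$, let $\kappa$ be a large constant depending only on $s$, and put $\bar v=\kappa(2+N\tau)$. Let $L$ be the largest integer with
$$(16^s\bar v)^{(1+1/s)^L}\le\tau^{-1/(8\alpha)}.$$
For large $C$, the hypothesis gives $T\le L-1$. We add dummy steps so that $T=L-1$. Note that $L=O(\log\log n)$ and $N\le n^{O(1)}$.

Starting from $v_L=\bar v$, $\tau_L=\tau$ and $D_0=\lceil\tau^{-1/(8\alpha)}\rceil$, define for $1\le t\le L$
$$\varrho_t=\lceil v_t^{1/s}\rceil,\qquad v_{t-1}=8\varrho_tv_t,\qquad\tau_{t-1}=\varrho_t\tau_t,\qquad D_t=2\varrho_tD_{t-1}.$$
Since $16^sv_{t-1}\le(16^sv_t)^{1+1/s}$, we have $D_L\le D_0v_0\le2\tau^{-1/(4\alpha)}$. The product $\tau_tD_t$ doubles with $t$. Thus $q:=8\tau D_L$ satisfies $\tau_0\le q=o(1)$.

Also $v_t\ge\kappa8^{L-t}$. For each fixed $p>0$, the sum $\sum_t\varrho_t^{-p}$ therefore tends to zero as $\kappa\to\infty$, uniformly in $L$.

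**Step 2: The model.** Work in $\bigoplus_{t=0}^L\mathbb R^{D_t}$, and let $\Lambda=\operatorname{diag}(\tau_tI_{D_t})$. Let $H_t\in\mathbb R^{D_t\times D_{t-1}}$ be independent matrices with $\mathcal N(0,1/D_t)$ entries, and put
$$G_t=4\varrho_t^{-s/2}H_t .$$
Let $G$ have the blocks $G_t$ in positions $(t,t-1)$ and zeros elsewhere. Fix a unit vector $u_0$ in block $0$.

With probability $1-q$, set $(\phi,y)=(0,0)$. Otherwise, draw independent standard Gaussian vectors $z,z'$ and set
$$\chi=(I+G^\top)z+z',\qquad\phi=q^{-1/2}\Lambda^{1/2}\chi,\qquad y=q^{-1/2}a\langle z,u_0\rangle,$$
where $a=c_02^{-L}\tau_0^{s/2}$. If $\|\phi\|>1$, replace $(\phi,y)$ by $(0,0)$.

The covariance of $\chi$ is $A=I+(I+G)^\top(I+G)$, and $\mathbb E[\chi\langle z,u_0\rangle]=u_0$. Gaussian regression gives
$$\theta^*=a\Lambda^{-1/2}\psi,\qquad\psi=A^{-1}u_0 .$$
The conditional noise is Gaussian with variance at most $a^2/q\le c_0^2$. The truncation depends only on $\phi$, so it preserves both statements.

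By Fact A.4, w.h.p. all singular values of every $H_t$ lie within $2\varrho_t^{-1/2}$ of $1$. Call this event $\mathcal G$. On $\mathcal G$ we have $A\preceq3I$. So, outside probability $e^{-cD_0}$, $\|\chi_t\|^2\le4D_t$ for all $t$, which implies $\|\phi\|\le1$. Two consequences follow:

- w.h.p. none of the $n+N$ observations is truncated;
- $\Sigma=\Lambda^{1/2}\tilde A\Lambda^{1/2}$, where $\|\tilde A-A\|\lesssim e^{-cD_0/2}$ by the Cauchy–Schwarz inequality.

**Step 3: The target is a matrix product.** The matrix $A$ is block tridiagonal. Eliminating blocks from the last one gives
$$\Omega_L=2I,\qquad\Omega_{t-1}=2I+G_t^\top(I-\Omega_t^{-1})G_t,$$
$$\psi_0=\Omega_0^{-1}u_0,\qquad\psi_t=-\Omega_t^{-1}G_t\psi_{t-1}.$$
In particular, $2I\preceq\Omega_{t-1}\preceq(2+\|G_t\|^2)I$. Define $\tilde u_0=2\Omega_0^{-1}u_0$ and $\tilde u_t=2\Omega_t^{-1}H_t\tilde u_{t-1}$. Then
$$\psi_t=(-1)^t\,2^{t-1}(\tau_t/\tau_0)^{s/2}\,\tilde u_t,\tag{9}$$
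and $\|\tilde u_t\|\le2$ on $\mathcal G$.

**Step 4: On $\mathcal G$, the model belongs to $\mathcal M$.** Let $r=(s-1)/2$ and $l=\lceil r\rceil$, so that $l-1/2<s/2$. Fix $p\in[0,s/2)$. The blocks of $\Lambda^{-p}G\Lambda^p$ have norm at most $8\varrho_t^{p-s/2}$. The same conjugation shrinks the blocks of $G^\top$ and fixes $G^\top G$. It multiplies $\|\tilde A-A\|$ by at most $n^{O(1)}$. For large $\kappa$ and $n$, it follows that
$$\|\Lambda^{-p}(\tilde A-2I)\Lambda^p\|\le1\qquad\text{for }p\in\{0\}\cup\{i-\tfrac12:1\le i\le l\}.$$

The case $p=0$ gives $\Lambda\preceq\Sigma\preceq3\Lambda$. An index $j$ in block $t$ satisfies $j\le2D_t$. Hence
$$j^{2\alpha}\lambda_j(\Sigma)\le3(2D_t)^{2\alpha}\tau_t\le3(2D_L)^{2\alpha}\tau=o(1),$$
which is the eigenvalue condition.

The other values of $p$ show that
$$\Sigma^{-l}\Lambda^l=\prod_{i=1}^l\Lambda^{-(i-1/2)}\tilde A^{-1}\Lambda^{i-1/2}$$
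is a product of contractions. By Fact A.2, $\|\Sigma^{-r}\Lambda^r\|\le1$. Now (9) yields
$$\|\Sigma^{-r}\theta^*\|\le a\|\Lambda^{-s/2}\psi\|\le a\tau_0^{-s/2}\sum_{t\le L}2^t\le2c_0 .$$
Take $c_0=\min\{\mu_0/2,\sigma_0\}$.

**Step 5: The auxiliary sample reveals little.** By Step 2, we may analyze the method on untruncated data, at a cost of $o(1)$ in probability. We do not condition on $\mathcal G$ here.

Give a simulator the list of nonzero observations, the vectors $z$ of all observations, and the vectors $z'$ of the training observations. These are independent of $G$.

Let the rows of $Z_t$ be the $t$-th blocks of $z$ in the nonzero auxiliary observations. Given this information, the auxiliary sample depends on $G$ only through
$$Z_tG_t+(\text{standard Gaussian noise}),\qquad1\le t\le L.\tag{10}$$
W.h.p. there are at most $16(1+N\tau)D_L$ nonzero auxiliary observations. Fact A.4 then gives, w.h.p., $\|Z_t\|^2\le\bar N:=36(1+N\tau)D_L$ for all $t$. This event is also independent of $G$.

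Now give the simulator $Y_t=G_t+\bar N^{-1/2}\Xi_t$, with $\Xi_t$ standard Gaussian. It can generate (10) with the exact law, as
$$Z_tY_t+(I-Z_tZ_t^\top/\bar N)^{1/2}\Xi_t',$$
where $\Xi_t'$ is an independent standard Gaussian matrix.

The signal-to-noise ratio of an entry of $Y_t$ is
$$\iota_t=\frac{16\varrho_t^{-s}\bar N}{D_t}\le\frac{576(1+N\tau)}{v_t}\prod_{i>t}2\varrho_i\le\frac{576}\kappa\,4^{t-L}.$$
Put $H_t'=H_t-\mathbb E[H_t\mid Y_t]$. These matrices are independent of each other and of everything given to the simulator. Their entries are i.i.d. centered Gaussians of variance at most $1/D_t$. By Fact A.4, w.h.p. $\|H_t-H_t'\|\le3\sqrt{\iota_t}$ for all $t$.

Define $u_t=H_t'u_{t-1}$. For large $\kappa$, the sum $\sum_t(\sqrt{\iota_t}+\varrho_t^{-1/2}+\|G_t\|^2)$ is as small as we wish on $\mathcal G$. Comparing the products that define $u_t$ and $\tilde u_t$ factor by factor, we get w.h.p., for all $t$,
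$$\|H_t'\|\le2,\qquad0.9\le\|u_t\|\le2,\qquad\|\tilde u_t-u_t\|\le0.1.\tag{11}$$

**Step 6: Each gradient step advances one level.** Let $\theta_1,\dots,\theta_{L-1}$ be the query points, and let $\theta_L=\hat\theta$. Let $p_{i,t}$ be block $t$ of $\Lambda^{1/2}\theta_i$.

To answer query $i$, the simulator first obtains the right products $H_t'p_{i,t-1}$ for all $t$. These determine $G\Lambda^{1/2}\theta_i$, and hence all training residuals. One left product with each $H_t'$ then determines the gradient.

Let $\beta_t$ be the norm of the projection of $u_t$ onto $\operatorname{span}\{p_{i,t}:i\le t\}$, with $\beta_0=0$. Fix $t\ge1$ and condition on all randomness except $H_t'$. This fixes $u_{t-1}$.

The first $t-1$ gradient steps form an adaptive sequence of queries to $H_t'$, and they determine $p_{1,t},\dots,p_{t,t}$. Append these $t$ vectors as further left queries. Orthonormalize all the left queries in order, obtaining at most $2L$ vectors $w_j$.

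When $w_j$ is chosen, let $Q$ project onto the right queries made so far. These are among $p_{1,t-1},\dots,p_{t-1,t-1}$, so $\|Qu_{t-1}\|\le\beta_{t-1}$. Decompose
$$\langle w_j,u_t\rangle=\langle w_j,H_t'Qu_{t-1}\rangle+\langle w_j,H_t'(I-Q)u_{t-1}\rangle .$$
By Fact A.5, the last term is conditionally a centered Gaussian of variance at most $\|u_{t-1}\|^2/D_t$. Its absolute value is at most $\|u_{t-1}\|D_0^{-1/4}$, outside probability $2e^{-\sqrt{D_0}/2}$.

A union bound over $j$ and $t$, together with (11), gives w.h.p.
$$\beta_t\le2\sqrt{2L}\,(\beta_{t-1}+D_0^{-1/4})\qquad\text{for all }t .$$
Since $L=O(\log\log n)$ and $D_0$ is a power of $n$, we conclude that $\beta_L\le L(8L)^{L/2}D_0^{-1/4}=o(1)$.

**Step 7: The risk.** By (11), w.h.p. $\tilde u_L$ is at distance at least $0.8-\beta_L\ge1/2$ from the span of $p_{L,L}$. Using $\Sigma\succeq\Lambda$ and (9),
$$\mathrm{Risk}(\hat\theta)\ge\|p_{L,L}-a\psi_L\|^2\ge\frac{a^24^{L-1}}4\Big(\frac\tau{\tau_0}\Big)^s=\frac{c_0^2}{16}\,\tau^s .$$
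The constant does not depend on $C'$. ∎

### B.4 Proof of Theorem 5.2

We run Algorithm 1 on the tangent features $\phi(\mathbf x)$. Each use of Markov's inequality below, and the run of Algorithm 1, is assigned a fixed fraction of $\delta$.

**The gradients are exact.** Let $\eta=1/(n^2m)$. With probability at least $1-1/n$, we have $|\mathbf w_r(0)^\top\mathbf x_i|>\eta$ for all neurons and all training points. For $\|\theta\|\le\eta$, no training activation then changes. So the gradient of the network loss at $\mathbf W(0)+\theta$ equals $\hat\Sigma\theta-\hat b$. After rescaling $v$, each product $\hat\Sigma v$ costs one network gradient.

**The statistical bounds persist.** Let $\mathcal T$ and $\mathcal T_m$ be the integral operators on $L^2(P)$ of $K$ and of $\langle\phi(\cdot),\phi(\cdot)\rangle$. The nonzero eigenvalues of $\mathcal T_m$ are those of $\Sigma$. We have $\mathbb E\mathcal T_m=\mathcal T$ and $\mathbb E\|\mathcal T_m-\mathcal T\|_{\rm HS}^2\le2/m$. The map $A\mapsto\operatorname{tr}A(A+\lambda_*)^{-1}$ is concave. Markov's inequality therefore gives
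$$\lambda_j(\Sigma)\lesssim j^{-2\alpha}+\lambda_*,\qquad\operatorname{tr}\Sigma(\Sigma+\lambda_*)^{-1}\lesssim n\lambda_*^s .$$
These are the only spectral bounds used in the proof of (3).

Write $f^*=\mathcal T^{s/2}g$ with $\|g\|\le\mu_0$, and set $f_m=\mathcal T_m^{s/2}g$. By polar decomposition, $f_m=\langle\theta^*,\phi(\cdot)\rangle$ for a vector $\theta^*$ satisfying the source condition of Section 2.2. Fact A.2 gives
$$\|f^*-f_m\|_{L^2(P)}\lesssim m^{-1/4}\le\lambda_*^{s/2}.$$
The difference $f^*-f_m$ adds at most its empirical $L^2$ norm to the first term of (8). That norm is $O(\lambda_*^{s/2})$ by Markov's inequality. Hence (7) holds. It gives $\|\langle\hat\theta,\phi\rangle-f^*\|_{L^2(P)}\lesssim\lambda_*^{s/2}$ and, since $s\ge1$, also $\|\hat\theta\|\lesssim1$.

**The network is close to its linearization.** Let $F_t(\mathbf x)$ be the fraction of neurons with $|\mathbf w_r(0)^\top\mathbf x|\le t$, and let $\hat\theta_r$ be the block of $\hat\theta$ for neuron $r$. Separating the neurons with $\|\hat\theta_r\|\le t$ from the others,
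$$\begin{aligned}|f(\mathbf W(0)+\hat\theta,\mathbf x)-\langle\hat\theta,\phi(\mathbf x)\rangle|&\le\frac1{\sqrt m}\sum_r\|\hat\theta_r\|\,\mathbf 1\{|\mathbf w_r(0)^\top\mathbf x|\le\|\hat\theta_r\|\}\\&\le\|\hat\theta\|\sqrt{F_t(\mathbf x)}+\frac{\|\hat\theta\|^2}{t\sqrt m}.\end{aligned}$$
We have $\mathbb E\int F_t\,dP\le t$. With $t=m^{-1/3}$, Markov's inequality bounds the $L^2(P)$ error by $O(m^{-1/6})$. Since $m\ge n^3$, this is $O(\lambda_*^{s/2})$. ∎
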